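# Exact model-X knockoffs for Dirichlet-multinomial counts: a sampler and the limits of their power

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The compositional knockoff filter controls the false discovery rate (FDR) when the noise is Gaussian and a screening step keeps every relevant taxon. For a known covariate distribution, model-X knockoffs would remove both conditions, but their construction for microbiome data was left open. We determine how far this improvement can go for Dirichlet-multinomial counts. We first give an exact polynomial-time sampler for arbitrary known parameters and library-size distribution. We then assume a common Dirichlet parameter $\alpha$, a log-concave library size, and $\lambda\ge1$ reads per taxon on average. We show that the largest mean squared distance between log counts and their exact knockoffs is governed by an explicit capacity, computed from the tails of the library size. The sampler attains this distance up to a constant factor whenever the capacity exceeds a constant. In Gaussian log-contrast regression with effects of equal size, the same quantity bounds the power of every knockoff statistic, and the bound is attained in a regime where support recovery is possible. When all taxa receive knockoffs and the library size is Poisson, the effective sample size shrinks by a factor of order $\lambda^{-\alpha/(\alpha+2)}$, so deeper sequencing weakens the best exact knockoffs.

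**KEY WORDS:** Compositional data; Dirichlet-multinomial distribution; FDR control; Library size; Lower bound; Model-X knockoffs.

## 1. Introduction

A microbiome study records the number of reads assigned to each of $p$ taxa. The total, called the library size, mostly reflects the experiment, and it is usually removed by normalization. The log-contrast model (Aitchison and Bacon-Shone, 1984) relates the resulting composition to a response. The task is to select the relevant taxa with FDR control.

Knockoff methods for this task are of two kinds. Fixed-X knockoffs rely on a Gaussian linear model (Barber and Candès, 2015, 2019). Srinivasan, Xue and Zhan (2021) combine them with compositional screening to obtain the compositional knockoff filter (CKF). Its finite-sample guarantee is conditional on the event that screening loses no signal. Model-X knockoffs (Candès et al., 2018) need neither that event nor a model for the response, but they require an exchangeable copy of the covariates. Srinivasan et al. identify the lack of such a construction for the Dirichlet-multinomial and similar distributions as an obstacle, and their comparisons use a Gaussian approximation.

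Exact samplers are known for hidden Markov models (Sesia, Sabatti and Candès, 2019) and for covariates that are independent given a latent variable (Gimenez, Ghorbani and Zou, 2019; Dreassi, Pratelli and Rigo, 2024). The general sampler of Bates et al. (2021) has a cost that grows exponentially with the treewidth of the graphical model. For a general library-size distribution, the graph of the counts is complete. Passing to proportions does not help. Each proportion is determined by the others, so its only knockoff is itself; see Bhaduri and Janson (2025) for this degeneracy and a different way around it.

On the side of limitations, the covariance matrix bounds how far a knockoff can be from the original (Candès et al., 2018; Bates et al., 2021). Li and Fithian (2021) show that this constraint can make every fixed-X knockoff statistic powerless. Spector and Janson (2022) study the power lost through a poor choice of model-X knockoffs. For counts, the covariance constraint gives the wrong rate for two reasons. The regression uses logarithms, so small counts are cheap to move. Exchangeability also constrains all moments, not only the second.

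We make three contributions. First, we give an exact sampler for every Dirichlet-multinomial distribution. Second, for a symmetric Dirichlet parameter and a log-concave library size, we bound the displacement of all exact knockoffs. The sampler matches the bound whenever the capacity defined in Section 3.2 exceeds a constant. Third, we turn these bounds into detection thresholds, with and without screening. We know of no earlier matching bounds for knockoffs of count data.

Section 2 describes the model and the sampler. Section 3 states the theory, Section 4 evaluates it for common library-size distributions, and Section 5 discusses its scope. All proofs are in the Supporting Information.

## 2. Knockoffs for Dirichlet-Multinomial Counts

### 2.1 Count Model and Log-Contrast Model

Let the library size $N$ have mass function $\nu$, mean $\mu$ and variance $\sigma^2$, and put $\lambda=\mu/p$. Given $N$, the count vector $W$ is Dirichlet-multinomial with parameters $\alpha_1,\dots,\alpha_p>0$. Write $A=\sum_j\alpha_j$ and $(a)_x=a(a+1)\cdots(a+x-1)$. Then

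$$
P(W=w)=h\Big(\sum_j w_j\Big)\prod_j f_j(w_j),\qquad f_j(x)=\frac{(\alpha_j)_x}{x!},\qquad h(y)=\nu(y)\frac{y!}{(A)_y}. \tag{1}
$$

As usual in the model-X framework, this distribution is known. Put $Z_j=\log(W_j\vee\frac12)$. We observe $n$ independent copies of $(W,Y)$, where

$$
Y=\sum_j\beta_jZ_j+\varepsilon,\qquad \sum_j\beta_j=0, \tag{2}
$$

and $\varepsilon\sim\mathcal N(0,1)$ is independent of $W$. Since the coefficients sum to zero, normalizing the counts after zero replacement does not change (2). With a negative binomial $\nu$, this is the count model used in the simulations of Srinivasan et al. (2021). Let $S^*$ be the support of $\beta$.

### 2.2 One-Step and Two-Step Filters

A vector $\tilde W$ is an *exact knockoff* of $W$ if the law of $(W,\tilde W)$ is unchanged when $W_j$ and $\tilde W_j$ are exchanged for all $j$ in any fixed set. For matrices, whole columns are exchanged. We define $\tilde Z$ from $\tilde W$ as above.

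A knockoff filter computes statistics $T_1,\dots,T_p$ such that exchanging the $j$th pair of columns changes the sign of $T_j$ and leaves the other statistics fixed. At level $q\in(0,1)$, knockoff+ selects $\hat S=\{j:T_j\ge x\}$, where $x$ is the smallest nonzero $|T_j|$ satisfying

$$
1+\#\{j:T_j\le -x\}\le q\,\#\{j:T_j\ge x\}. \tag{3}
$$

It selects nothing if there is no such $x$. The ordinary knockoff threshold omits the 1.

A *one-step filter* generates an exact knockoff matrix without using the responses. A *two-step filter* follows the recycling scheme of Barber and Candès (2019), as CKF does. The rows in a first part of the sample serve as their own knockoffs. The remaining rows receive knockoffs that are exact conditionally on the first part. Their construction may use the responses of the first part, but no others.

For a set $J$ of candidate taxa, define the *displacement* of a knockoff by

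$$
I(J)=\frac1{|J|}\sum_{j\in J}E(Z_j-\tilde Z_j)^2 .
$$

Theorem 3 will show that $n$ times the largest displacement acts as an effective sample size.

### 2.3 An Exact Sampler

The sampler moves only counts that lie in a window $[t,3t)$. It reduces these counts to exchangeable binary variables, and then finds $2d$ of them that are conditionally independent fair coins. Let $\pi_d(x)=4^{-d}\binom{2d}{d+x}$ for integers $|x|\le d$, and $\pi_d(x)=0$ otherwise.

---

**Algorithm 1** Window knockoff sampler

**Input:** one count vector $W$ with total $N$, a candidate set $J$, and integers $t,d\ge1$.

1. **Marking.** Independently mark each $j\in J$ that has $t\le W_j<3t$, with probability $\min_{t\le x<3t}f_j(x)/f_j(W_j)$. Call a marked taxon *low* if $W_j<2t$ and *high* otherwise. Let $L$ be the number of marked taxa and $\ell$ the number of high taxa.

2. **Centering.** Let $\rho$ be the mass function on $\{0,\dots,L\}$ with $\rho(i)\propto\binom Li h\{N+t(i-\ell)\}$, extended by zero. For integers $v$, put
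$$a(v)=2^{-1/2}\min_{|x|\le d}\rho(v+x)\,e^{x^2/(2d)}.$$
Draw $v$ with probability $a(v)\pi_d(\ell-v)/\rho(\ell)$. With the remaining probability, return $\tilde W=W$.

3. **Moving.** Choose uniformly $d+\ell-v$ high taxa and $d-\ell+v$ low taxa. Subtract $t$ from the former counts and add $t$ to the latter.

**Output:** the resulting vector $\tilde W$.

---

The normalizing constant of $\rho$ cancels, and each $f_j$ is monotone. One row therefore costs $O(p+d^2)$ arithmetic operations and evaluations of $\nu$ and the gamma function. Rows are processed independently.

## 3. Theoretical Properties

### 3.1 Exactness and FDR Control

**THEOREM 1:** *For all $\alpha_1,\dots,\alpha_p$, $\nu$, $J$, $t$ and $d$, Algorithm 1 is well defined and returns an exact knockoff. Suppose the observations are independent and identically distributed, and the law of $Y$ given $W$ depends only on $(W_j)_{j\in S^*}$. Then the resulting one-step and two-step knockoff+ filters satisfy*

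$$
E\,\frac{|\hat S\setminus S^*|}{|\hat S|\vee1}\le q .
$$

In the two-step filter, $J$ may be produced by any screening rule applied to the first part of the sample. The guarantee holds whether or not $S^*\subset J$.

### 3.2 The Largest Possible Displacement

Exactness alone is easy, since $\tilde W=W$ is exact. To find out how far a knockoff can move, we use two assumptions.

**ASSUMPTION 1:** All $\alpha_j$ equal a fixed $\alpha>0$, $\lambda\ge1$, and $p$ exceeds a constant depending on $\alpha$.

**ASSUMPTION 2:** $\nu$ is log-concave: its support is an interval of integers and $\nu(x)^2\ge\nu(x-1)\nu(x+1)$.

Assumption 2 covers the Poisson, binomial and uniform distributions, the negative binomial with dispersion at least one, and their truncations to intervals. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ unless stated otherwise, and $\asymp$ means equality up to such constants.

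Let $\bar N$ be an integer median of $N$. For $u\ge2$, the width of the lighter tail at depth $u$ is

$$
\omega(u)=\min\big\{y\in\{1,2,\dots\}:\ P(N\ge\bar N+y)\wedge P(N\le\bar N-y)<e^{-u}\big\}.
$$

For $k$ candidate taxa, put $t_k(m)=\max\{1,\lambda(m/k)^{1/\alpha}\}$. Define the *capacity*

$$
m_k=\max\big\{m\in\{1,\dots,k\}:\ \omega(u)\ge t_k(m)\sqrt{um}\ \text{ for all integers } 2\le u\le m\big\}. \tag{4}
$$

To interpret (4), note that the $m$th smallest of $k$ counts is of order $t_k(m)$ or less. Moving $m$ counts by that amount, with random signs, changes the total by about $t_k(m)\sqrt{um}$ with probability about $e^{-u}$. Both tails of the library size must accommodate this change. The next two lemmas show that, up to constants, this is the only obstruction.

**LEMMA 1:** *Under Assumption 2, every exact knockoff satisfies, for all integers $u\ge2$ and all $\tau>0$,*

$$
E\sum_{j=1}^p\log^2\Big(1+\frac{|W_j-\tilde W_j|}{\tau}\Big)\le C\Big\{u+\frac{\omega(u)^2}{u\tau^2}\Big\}.
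$$

**LEMMA 2:** *Under Assumptions 1 and 2, there is $\kappa>0$, depending only on $\alpha$, with the following property. If $|J|=k$, $m_k\ge C$, $t=\lceil t_k(m_k)\rceil$ and $d=\lfloor\kappa m_k\rfloor$, then Algorithm 1 reaches Step 3 with probability at least $c$.*

**THEOREM 2:** *Let Assumptions 1 and 2 hold and let $|J|=k$. Every exact knockoff has*

$$
I(J)\le C\,m_k/k .
$$

*If $m_k\ge C$, then Algorithm 1, tuned as in Lemma 2, has $I(J)\ge c\,m_k/k$.*

### 3.3 Power

For even $s$, let $\mathcal B(s,b)$ be the set of vectors with $s/2$ entries equal to $b$, $s/2$ entries equal to $-b$, and all other entries zero. Power means $E|\hat S\cap S^*|/s$.

**THEOREM 3:** *Let model (2) and Assumptions 1 and 2 hold. Constants may also depend on $q$. Parts (i) and (ii) apply to both thresholds and to all knockoff statistics, even those that use the true $\beta$.*

*(i) The power of any one-step filter, averaged over $\mathcal B(s,b)$, is at most $C(1/s+nb^2m_p/p)$.*

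*(ii) The power of any two-step filter, at every $\beta\in\mathcal B(s,b)$, is at most $C(1/s+nb^2m_s/s)$.*

*(iii) For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $k\in\{s,p\}$ and $0<b\le1$, and suppose that*

$$
s\wedge m_k\ge C_\delta,\qquad n\ge C_\delta(s+b^{-2})\log p,\qquad nb^2m_k/k\ge C_\delta .
$$

*Then a knockoff+ filter based on Algorithm 1, which uses the values of $s$ and $b$, has power at least $1-\delta$ throughout $\mathcal B(s,b)$. It is a one-step filter if $k=p$ and a two-step filter if $k=s$.*

**REMARK 1:** Suppose $b\le1$, $s\wedge m_k$ is large, $n\ge Cs\log p$ and $k/m_k\ge\log p$. Theorem 3 then locates the detection threshold at

$$
b^2\asymp\frac{k}{n\,m_k},
$$

with $k=p$ for one-step filters and $k=s$ for two-step filters. The proof of (iii) shows that $S^*$ can already be recovered with high probability when $b^2\ge C\log p/n$. The gap between these levels is therefore a cost of exact model-X knockoffs.

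## 4. Examples

Let $I_k$ be the supremum of $I(J)$ over exact knockoffs, for $|J|=k$. Assumption 1 is in force. Each order relation in this section holds whenever $k$ times its right-hand side exceeds a sufficiently large constant.

### 4.1 Negative Binomial and Poisson Library Sizes

**COROLLARY 1:** *Let $N$ be negative binomial with dispersion $r\in[1,\infty]$, so that $\sigma^2=\mu+\mu^2/r$, with $r=\infty$ denoting the Poisson case. Then*

$$
I_k\asymp\frac{m_k}{k}\asymp\min\Big\{1,\ \Big(\frac{\sigma^2}{k\lambda^2}\Big)^{\alpha/(\alpha+2)}\Big\}.
$$

The covariance constraint says that the relative squared displacement of the counts themselves is $O\{\sigma^2/(k\lambda^2)\}$. When this ratio is small, the displacement on the log scale can be polynomially larger.

If $r\le p$, then $I_p\asymp1$, and exact model-X knockoffs cost only a constant factor. For a Poisson library size, $I_p\asymp\lambda^{-\alpha/(\alpha+2)}$ decreases with sequencing depth. In that case $I_s\asymp1$ whenever $s\le p/\lambda$. By Theorem 3, a screening step can then outperform every one-step filter by a polynomial factor in sample size.

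### 4.2 Library Sizes with a Hard Limit

**COROLLARY 2:** *Let $\nu$ be log-concave with $\sigma\ge1$, and let its support have an endpoint within $K\sigma$ of $\bar N$. Then, with constants that also depend on $K$,*

$$
I_k\asymp\frac{m_k}{k}\asymp\min\Big\{1,\ \frac\sigma k,\ \Big(\frac{\sigma}{k\lambda}\Big)^{\alpha/(\alpha+1)}\Big\}.
$$

This covers a uniform library size, and a quality-control cutoff placed within a fixed number of standard deviations of the median.

The two corollaries show that the mean and variance do not determine the answer. A negative binomial library size with $r=p$ has $I_p\asymp1$. A uniform library size whose mean and variance have the same orders has $I_p\le Cp^{-\alpha/(2\alpha+2)}$. At the extreme, rarefying all samples to one depth forces $\tilde W=W$.

## 5. Discussion

For Dirichlet-multinomial counts with a known distribution, finite-sample FDR control requires neither Gaussian noise nor sure screening. The cost of obtaining it through model-X knockoffs depends on the variation in library size, which normalization discards. Under our assumptions, (4) determines that cost up to constants. When the capacity is small, our bounds support the choice of fixed-X knockoffs made by Srinivasan et al. (2021).

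The results have three limits. The sampler is exact for unequal $\alpha_j$, but we prove optimality only for equal ones. The constants have not been optimized or assessed numerically. Finally, the bounds concern exact knockoffs of the counts. Since $\omega(u)$ involves probabilities as small as $e^{-u}$, approximate knockoffs may avoid part of the loss in Corollary 2.

## Supporting Information

### S.1 Proof of Theorem 1

If $X\sim\pi_d$, then $Ee^{\theta X}\le e^{d\theta^2/4}$. Averaging over $\theta=G/\sqrt d$ with $G$ standard normal gives $Ee^{X^2/(2d)}\le\sqrt2$. Hence

$$
\sum_v a(v)\pi_d(\ell-v)\le2^{-1/2}\rho(\ell)\sum_x\pi_d(x)e^{x^2/(2d)}\le\rho(\ell),
$$

so Step 2 is well defined. If $a(v)>0$, then $d\le v\le L-d$. Step 3 therefore has enough high and low taxa.

Let $\mathcal G$ record the marked set, the unmarked counts, and the marked counts modulo $t$. The remaining information in $W$ is one bit, low or high, for each marked taxon. For such a taxon, $f_j(W_j)$ times its marking probability does not depend on $W_j$. By (1), given $\mathcal G$, each configuration with $\ell$ high bits has probability $\rho(\ell)/\binom L\ell$. The function $\rho$ is $\mathcal G$-measurable because $N-t\ell$ is.

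Let $F$ be the set of moved taxa and put $x=\ell-v$. Given $\mathcal G$, the joint probability of the bits, $v$ and $F$ is

$$
\frac{a(v)\pi_d(x)}{\binom L\ell\binom{\ell}{d+x}\binom{L-\ell}{d-x}}
=a(v)\,4^{-d}\,\frac{(2d)!\,(v-d)!\,(L-v-d)!}{L!}
$$

if exactly $v-d$ bits outside $F$ are high, and is zero otherwise. This does not depend on the bits in $F$. They are therefore independent fair coins given $\mathcal G$, $v$, $F$ and the other bits.

The knockoff reverses every bit in $F$. Exchanging $W_j$ and $\tilde W_j$ reverses the $j$th coin if $j\in F$ and does nothing otherwise. This proves exactness.

For exact knockoffs and a response that depends only on $W_{S^*}$, the signs of the nonzero null statistics are independent fair coins given the magnitudes and the other signs. Knockoff+ then has FDR at most $q$ (Candès et al., 2018, Section 3). For a two-step filter, apply this result conditionally on the first part and take expectations. ∎

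### S.2 Two Auxiliary Lemmas

Put $M=\max_x\nu(x)$ and $\mathcal C=\{|N-\bar N|\le(\omega(2)-1)/2\}$.

**LEMMA S1:** *Under Assumption 2, for $u\ge2$:*

*(a) $\nu(x)\ge Me^{-u}$ whenever $|x-\bar N|\le\omega(u)-1$;*

*(b) $\sigma\le2/M\le6\omega(2)$, and $P(\mathcal C)\ge c_0:=e^{-2}/6$;*

*(c) at least one of $(N-\bar N)_+$ and $(\bar N-N)_+$ has $L_u$ norm at most $C\omega(u)$;*

*(d) $\omega(2)-1\le\bar N$; under Assumption 1 also, $\bar N\asymp\mu$, and $N\asymp\mu$ on $\mathcal C$.*

*Proof.* By log-concavity, $P(N\ge x)/\nu(x)=\sum_{i\ge0}\nu(x+i)/\nu(x)$ is nonincreasing on the support. Hence $x\mapsto P(N\ge x)$ is log-concave, and $\nu(x)\ge MP(N\ge x)$ for $x$ at or above a mode $x_0$. The mirror statements hold for the lower tail. Both tails at $x$ are at least $e^{-u}$ when $|x-\bar N|\le\omega(u)-1$, which gives (a).

The same inequalities give $P\{\pm(N-x_0)\ge y\}\le(1-M)^y$ for integers $y\ge0$. Thus $\sigma^2\le E(N-x_0)^2\le4/M^2$. The $\omega(2)$ consecutive integers that start at $\bar N$ and run toward the lighter tail have mass at least $1/2-e^{-2}>1/3$. So $M\omega(2)\ge1/3$. The event $\mathcal C$ covers at least $\omega(2)/2$ integers, each of mass at least $Me^{-2}$. This proves (b).

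For (c), suppose $P\{N\ge\bar N+\omega(u)\}<e^{-u}$; the other case is symmetric. Log-concavity of the tail gives $P\{N\ge\bar N+i\omega(u)\}\le(2e^{-u})^i\le e^{-ui/2}$. Therefore

$$
E(N-\bar N)_+^u\le\omega(u)^u\sum_{i\ge0}\{(i+1)e^{-i/2}\}^u\le\{C\omega(u)\}^u .
$$

For (d), $P\{N\le\bar N-\omega(2)+1\}>0$ implies $\omega(2)-1\le\bar N$. Hence $\bar N/2\le N\le3\bar N/2$ on $\mathcal C$. Markov's inequality gives $\bar N\le2\mu$, and $\mu\le\bar N+\sigma\le7\bar N+6$. Since $\mu\ge p$ is large, $\bar N\asymp\mu$. ∎

**LEMMA S2:** *Under Assumptions 1 and 2:*

*(a) $P(W_1<x\mid N)\le C\{x/(1+N/p)\}^\alpha$ for real $x\ge1/2$;*

*(b) on $\mathcal C$, for integers $0\le x,x'\le8\lambda$, both $P(W_2=x'\mid N)$ and $P(W_2=x'\mid N,W_1=x)$ are of order $(x'+1)^{\alpha-1}\lambda^{-\alpha}$, and the second is at most $1+C/p$ times the first;*

*(c) $E(Z_1-\log\lambda)^4\le C$.*

*Proof.* The beta-binomial formula can be written as

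$$
P(W_1=x\mid N)=f_1(x)\prod_{i=0}^{N-1}\Big(1-\frac\alpha{A+i}\Big)\prod_{i=N-x}^{N-1}\frac{i+1}{i+A-\alpha}. \tag{S1}
$$

Here $f_1(x)\asymp(x+1)^{\alpha-1}$. Taking logarithms shows that the first product is of order $(1+N/A)^{-\alpha}$. The second product is at most 1, and it is at least $\exp(-2Ax/N)$ when $x\le N/2$. Summing over $x$ gives (a).

Conditioning on $W_1=x$ replaces $(N,A)$ by $(N-x,A-\alpha)$ in the formula for $W_2$. On $\mathcal C$ we have $N\asymp\lambda p$, so both order statements in (b) follow. The replacement multiplies the first product by at most

$$
\prod_{i=N-x}^{N-1}\{1-\alpha/(A+i)\}^{-1}\le e^{Cx/N}.
$$

Each factor of the second product becomes $(i-x+1)/(i-x+A-2\alpha)$, which is at most $(i+1)/(i+A-2\alpha)$. That product is therefore multiplied by at most $e^{Cx'/N}$. This proves (b).

For (c), Markov's inequality gives $P(Z_1>\log\lambda+y)\le e^{-y}$. The event $Z_1<\log\lambda-y$ is empty unless $\lambda e^{-y}>1/2$. In that case, take $y\ge2$ and $\epsilon=e^{-y/2}$, so that $\epsilon\mu\ge1$. Lemma S1(b) and Chebyshev's inequality give

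$$
P(N<\epsilon\mu)\le\min\{2\epsilon\mu M,\ 16/(\mu M)^2\}\le C\epsilon^{2/3}.
$$

With (a), this yields $P(Z_1<\log\lambda-y)\le Ce^{-y/3}+Ce^{-\alpha y/2}$. Both tails are exponential, which proves (c). ∎

### S.3 Proof of Lemma 1

Let $D_j=W_j-\tilde W_j$, and let $\eta_1,\dots,\eta_p$ be fair signs independent of each other and of $(W,\tilde W)$. Put

$$
U=\tfrac12\sum_j(W_j+\tilde W_j),\qquad V=\tfrac12\sum_j\eta_jD_j .
$$

Exchanging the coordinates with $\eta_j=-1$ shows that $U+V$ has the law of $N$. Write $\|\cdot\|_u$ for the $L_u$ norm over $\eta$ alone.

Suppose Lemma S1(c) holds for the upper tail; the other case is symmetric. We have $V_+\le(U+V-\bar N)_++|U-\bar N|$, and $\|V\|_u\le2\|V_+\|_u$ by symmetry. Since $u\ge2$ and $U$ is the conditional mean of $U+V$, Jensen's inequality gives

$$
E\|V\|_u^2\le8\{E(N-\bar N)_+^u\}^{2/u}+8E(N-\bar N)^2\le C\omega(u)^2. \tag{S2}
$$

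The last step uses $E(N-\bar N)^2\le2\sigma^2$ and Lemma S1(b,c).

Let $D_1^*\ge D_2^*\ge\cdots$ be the ordered values of $|D_j|$, padded with zeros. The moment inequality for Rademacher sums (Hitczenko, 1993; see also Montgomery-Smith, 1990) states that, for a universal $c>0$,

$$
\|V\|_u\ge c\Big\{\sum_{j\le u}D_j^*+\sqrt u\Big(\sum_{j>u}D_j^{*2}\Big)^{1/2}\Big\}.
$$

Since $\log^2(1+x)\le\min(x,x^2)$ for $x\ge0$,

$$
\sum_j\log^2\Big(1+\frac{|D_j|}\tau\Big)\le\frac{C\|V\|_u}{\tau}+\frac{C\|V\|_u^2}{u\tau^2}\le Cu+\frac{C\|V\|_u^2}{u\tau^2}.
$$

Take expectations and apply (S2). ∎

### S.4 Proof of Lemma 2

Write $m=m_k$ and $t_*=t_k(m)$, so that $t\le2t_*\le2\lambda$. Given $\mathcal G$, the variable $\ell$ has law $\rho$, and $a$ vanishes wherever $\rho$ does. The probability of reaching Step 3 is therefore

$$
E\sum_va(v)=E\,\frac{a(\ell)}{\rho(\ell)}=2^{-1/2}\,E\min_{|x|\le d}\frac{\rho(\ell+x)}{\rho(\ell)}e^{x^2/(2d)}. \tag{S3}
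$$

We bound the minimum from below on an event of constant probability.

*Enough taxa are marked.* All marking probabilities in the window are at least $c$. Fix a value of $N$ in $\mathcal C$. By Lemma S2(b), the number of high taxa has conditional mean $e_N\ge ck(t/\lambda)^\alpha\ge cm$ and conditional variance at most $e_N+Ce_N^2/p$. The same holds for the number of low taxa. For large $m$ and $p$, Chebyshev's inequality gives a constant $c_1>0$ such that

$$
\mathcal E=\mathcal C\cap\{\ell\ge c_1m,\ L-\ell\ge c_1m\}
$$

has probability at least $c_0/2$. We work on $\mathcal E$, with $\kappa\le\min(c_1/2,1/12)$ and $|x|\le d$.

*The factor $\nu$.* Put $u=2+\lfloor64x^2/m\rfloor$, which is at most $m$. By (4),

$$
t|x|\le2t_*|x|\le\tfrac14t_*\sqrt{um}\le\tfrac12\{\omega(u)-1\}.
$$

Hence $|N+tx-\bar N|\le\omega(u)-1$. Lemma S1(a) gives

$$
\log\{\nu(N+tx)/\nu(N)\}\ge-2-64x^2/m .
$$

*The other factors.* The sequence $y!/(A)_y$ is log-convex, because $(y+1)/(y+A)$ is nondecreasing. The second difference of $\log\binom Li$ is

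$$
-\log(1+1/i)-\log\{1+1/(L-i)\},
$$

which is at least $-4/(c_1m)$ for $|i-\ell|\le d$. Thus

$$
x\mapsto\log\binom L{\ell+x}+\log\frac{(N+tx)!}{(A)_{N+tx}}+\frac{2x^2}{c_1m}
$$

is convex, and it lies above a supporting line at zero. Let $\zeta$ be the slope of that line. Choose $\kappa$ so small that $(64+2/c_1)\kappa\le1/4$. Then

$$
\log\frac{\rho(\ell+x)}{\rho(\ell)}\ge\zeta x-2-\frac{x^2}{4d}\qquad(|x|\le d). \tag{S4}
$$

*The slope is small.* Take $m$ large enough that $d\ge1$, and put $x_1=\lceil\sqrt d\,\rceil$. Then $x_1\le d$ and $x_1^2\le4d$. For each fixed $x$ we have $E\{\rho(\ell+x)/\rho(\ell)\}\le1$. By Markov's inequality, both ratios $\rho(\ell\pm x_1)/\rho(\ell)$ are at most $8/c_0$, except on an event of probability at most $c_0/4$.

On the rest of $\mathcal E$, (S4) gives $|\zeta|\sqrt d\le K_0:=3+\log(8/c_0)$. Consequently, for all $|x|\le d$,

$$
\log\frac{\rho(\ell+x)}{\rho(\ell)}+\frac{x^2}{2d}\ge-2+\zeta x+\frac{x^2}{4d}\ge-2-K_0^2 .
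$$

This holds with probability at least $c_0/4$, and (S3) completes the proof. ∎

### S.5 Proof of Theorem 2

Step 3 changes $2d$ of the log counts, each by an amount between $\log(3/2)$ and $\log2$. The second statement thus follows from Lemma 2.

For the first statement, Lemma S2(c) gives $I(J)\le C$, which settles the case $m_k=k$. Otherwise put $m=m_k+1$. By (4), there is an integer $u\in[2,m]$ with

$$
\omega(u)<t_k(m)\sqrt{um}. \tag{S5}
$$

Take $\tau=1/2$ if $t_k(m)=1$, and $\tau=t_k(m)$ otherwise. Write

$$
Z_j=\log(W_j\vee\tau)-R_j,\qquad R_j=(\log\tau-Z_j)_+ .
$$

The first term differs from its knockoff version by at most $\log(1+|D_j|/\tau)$. By Lemma 1 and (S5), the expected squares of these differences sum to at most $Cm$. Since $R_j$ and its knockoff version have the same law, it remains to show that $ER_j^2\le Cm/k$.

If $\tau=1/2$, then $R_j=0$. Otherwise $\tau=\lambda(m/k)^{1/\alpha}\le\lambda$. On $\{N\ge\mu/2\}$, Lemma S2(a) gives $P(R_j>y\mid N)\le C(m/k)e^{-\alpha y}$ for $y>0$. This event therefore contributes at most $Cm/k$.

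On its complement, use $R_j\le|Z_j-\log\lambda|$. The Cauchy–Schwarz and Chebyshev inequalities, with Lemma S2(c), give

$$
E(R_j^2;\,N<\mu/2)\le C\sigma/\mu .
$$

By Lemma S1(b) and (S5), $\sigma\le6\omega(u)\le6\lambda m$. Hence $\sigma/\mu\le6m/p\le6m/k$. Finally, $m\le2m_k$. ∎

### S.6 Proof of Theorem 3

*Parts (i) and (ii).* For a two-step filter, condition throughout on the first part of the sample. Let $\boldsymbol\Delta_j$ be the $j$th column of $\mathbf Z-\tilde{\mathbf Z}$, and put $\bar{\mathbf Z}=(\mathbf Z+\tilde{\mathbf Z})/2$. We claim that

$$
E|\hat S|\le C\Big(1+\sum_j\beta_j^2\,E\|\boldsymbol\Delta_j\|_2^2\Big). \tag{S6}
$$

The argument treats a knockoff statistic as a guess of which column in each pair is real, a view also used by Spector and Fithian (2022).

Draw $(\mathbf W,\tilde{\mathbf W})$ and independent fair signs $\eta_j$. Consider two laws for the response:

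$$
\mathbb P:\ \mathbf Y=\bar{\mathbf Z}\beta+\tfrac12\sum_j\eta_j\beta_j\boldsymbol\Delta_j+\boldsymbol\varepsilon,
\qquad
\mathbb Q:\ \mathbf Y=\bar{\mathbf Z}\beta+\boldsymbol\varepsilon .
$$

Run the filter after exchanging the columns with $\eta_j=-1$. Its statistics are $\eta_jT_j(\mathbf W,\tilde{\mathbf W},\mathbf Y)$. By exactness, its input under $\mathbb P$ has the law of the actual data. Moreover,

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac18\sum_j\beta_j^2E\|\boldsymbol\Delta_j\|_2^2 .
$$

Under $\mathbb Q$, the nonzero statistics have independent fair signs given the magnitudes. Order them by decreasing magnitude, breaking ties by index, and put $\theta=(1-q)/(1+q)$. If $|\hat S|\ge i\ge1$, then for some $i'\ge i$ the first $i'$ signs sum to at least $\theta i'$. Hoeffding's inequality gives

$$
\mathbb Q(|\hat S|\ge i)\le\sum_{i'\ge i}e^{-\theta^2i'/2}.
$$

Hence $E_{\mathbb Q}\exp(\theta^2|\hat S|/4)\le C$. Apply the entropy inequality $E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^X$ to $X=\theta^2|\hat S|/4$. This proves (S6).

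Each row of an exact knockoff matrix is an exact knockoff. For (ii), apply Theorem 2 to each row with $J=S^*$. The sum in (S6) is then at most $Cnb^2m_s$. For (i), the law of the knockoffs does not depend on $\beta$, and the average of $\beta_j^2$ over $\mathcal B(s,b)$ is $sb^2/p$. Theorem 2 with $k=p$ bounds the averaged sum by $Cnsb^2m_p/p$. In both cases, divide by $s$.

*Part (iii).* Split the sample into halves, and let the rows of the first half be their own knockoffs. By exchangeability of the taxa and $\sum_j\beta_j=0$,

$$
E\{(Z_j-\log\lambda)Y\}=\gamma\beta_j,\qquad\gamma=\tfrac12E(Z_1-Z_2)^2 .
$$

The constant $\gamma$ is known. With $t'=\lceil\lambda\rceil$, Lemmas S1(b) and S2(b) show that $\{t'\le W_1<2t',\ 3t'\le W_2<4t'\}$ has probability at least $c$. Hence $\gamma\ge c$.

Pair each positive coefficient with a negative one. The corresponding differences of log counts are jointly symmetric under sign changes. Khintchine's inequality and Lemma S2(c) give $(EY^4)^{1/2}\le C(1+sb^2)$. Thus $(Z_j-\log\lambda)Y$ has variance at most $C(1+sb^2)$.

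Divide the first half into $O(\log p)$ blocks and take the median of the block means. By the Chebyshev and Hoeffding inequalities, with probability at least $1-1/p$ this estimates every $\gamma\beta_j$ to within

$$
C\{(1+sb^2)\log p/n\}^{1/2}<\gamma b/2 .
$$

Divide by $\gamma$ and round to $\{0,\pm b\}$. The resulting vector $\hat\beta$ equals $\beta$ on this event.

Apply Algorithm 1, tuned as in Lemma 2, to the second half. If $k=p$, let $J$ contain all taxa. If $k=s$, let $J$ be the support of $\hat\beta$, or a fixed set of size $s$ if that support has a different size. Use the statistics

$$
T_j=\operatorname{sign}\{\hat\beta_j\boldsymbol\Delta_j^{\top}(\mathbf Y-\bar{\mathbf Z}\hat\beta)\}.
$$

They have the required sign-change property, since $\hat\beta$ and $\bar{\mathbf Z}$ are unaffected by exchanges.

Condition on a first half for which $\hat\beta=\beta$, and put $\iota=m_k/k$. Then $T_j=0$ outside $S^*$. For $j\in S^*$, $T_j$ is the sign of a sum of at least $n/3$ independent copies of

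$$
\xi=\tfrac b2\Delta_j^2+\operatorname{sign}(\beta_j)\,\Delta_j\Big(\tfrac12\sum_{l\ne j}\beta_l\Delta_l+\varepsilon\Big).
$$

The sampler treats the taxa in $J$ symmetrically and moves either none or $2d$ of them. Therefore $E\Delta_j^2\asymp\iota$, $E\Delta_j^4\le C\iota$, and $E\Delta_j^2\Delta_l^2\le C\iota^2$ for $l\ne j$. By exactness, any monomial that is odd in some $\Delta_l$ has mean zero. As $b\le1$, it follows that $E\xi\ge cb\iota$ and $E\xi^2\le C(\iota+sb^2\iota^2)$. Chebyshev's inequality gives

$$
P(T_j\ne1)\le C\Big(\frac1{nb^2\iota}+\frac sn\Big).
$$

Put $\delta'=\min(\delta/3,q/4)$ and take $C_\delta$ large. By Markov's inequality, with probability at least $1-\delta/3$, at most $\delta's$ of the statistics on $S^*$ differ from 1. When $s\ge4/q$, condition (3) then holds at $x=1$, and at least $(1-\delta')s$ true taxa are selected. The power is at least $1-1/p-2\delta/3\ge1-\delta$. ∎

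### S.7 Proofs of the Corollaries

Since $t_k$ is nondecreasing, multiplying $\omega$ by a constant changes $m_k$ by at most a constant factor. By Theorem 2, it suffices to find the order of $m_k$.

*Corollary 1.* Here $\sigma^2\ge\mu\ge p$. Lemma S1(b) and Chebyshev's inequality give $\omega(2)\asymp\sigma$. The second difference of $\log\nu$ at $x\ge1$ is

$$
-\log\Big\{1+\frac{r-1}{x(x+r)}\Big\},
$$

interpreted as a limit when $r=\infty$. It is nonpositive, so Assumption 2 holds. It is also at least $-C/\sigma^2$ for $x\ge\bar N/4$.

By concavity and Lemma S1(a), the increments of $\log\nu$ adjacent to $\bar N$ are $O(1/\sigma)$. Hence $\nu(\bar N\pm y)\ge(c/\sigma)\exp(-Cy^2/\sigma^2)$ for integers $0\le y\le3\bar N/4$. Sum this bound over $\lfloor(\omega(2)-1)/4\rfloor+1$ consecutive integers. Both tails at distance $y\le\bar N/2$ are then at least $c\exp(-Cy^2/\sigma^2)$. Together with $\omega(u)\ge\omega(2)$, this gives

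$$
\omega(u)\ge c\min(\sigma\sqrt u,\ \mu).
$$

For $u\le m\le k$ we always have $t_k(m)\sqrt{um}\le\mu$. Up to constants, the condition in (4) is therefore equivalent to its case $u=2$, namely

$$
m\,t_k(m)^2=\max\{m,\ k\lambda^2(m/k)^{1+2/\alpha}\}\le\sigma^2 .
$$

The inequality $m\le\sigma^2$ holds automatically. Solving the other one gives the result.

*Corollary 2.* Here $\sigma/6\le\omega(u)\le K\sigma+1$ for all $u\ge2$. Up to constants, the condition in (4) is therefore equivalent to its case $u=m$, namely

$$
m\,t_k(m)=\max\{m,\ k\lambda(m/k)^{1+1/\alpha}\}\le\sigma .
$$

Solving for $m/k$ gives the result. ∎
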